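\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\one{\mathbf{1}}
\def\op{\mathrm{op}}
\def\Fro{\mathrm{F}}
\def\dist{\mathsf{d}_n}
\def\Wass{\mathsf{W}_2}
\def\emp{\operatorname{emp}}
\def\val{\operatorname{val}}
\def\loc{\operatorname{loc}}
\def\hX{\widehat X}
\def\tPi{\widetilde\Pi}

\title[State evolution beyond the Gaussian class]{On State Evolution for Non-Separable Algorithms Beyond the Gaussian Universality Class}
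\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
State evolution theorems for first-order algorithms with non-separable non-linearities are known for Gaussian and rotationally invariant matrices and, for restricted non-linearities, for some other matrices with a Gaussian limit. On sparse or heavy-tailed matrices the limit is not Gaussian, and a non-separable update destroys the locality on which the separable analysis rests.

We prove a state evolution that needs no randomness except a permutation. Two arbitrary Lipschitz systems in $\RR^n$ that exchange a fixed number of vectors through a uniformly random permutation decouple, under a uniform integrability condition: each behaves as if the other were $n$ independent copies of a scalar system. It follows that permutation-invariant ensembles of bounded norm with the same deterministic limits for separable algorithms have the same dynamics for every Lipschitz non-separable algorithm with uniformly square-integrable iterates. For bounded Lipschitz updates we obtain an explicit non-Gaussian state evolution on random regular graphs and, with a cutoff removed in the limit, on sparse Erd\H{o}s--R\'enyi graphs and symmetric L\'evy matrices. We also treat algorithms with no continuity at all. On a random $d$-regular graph, $c_d\log n$ adaptive products with $0/1$ vectors, together with unlimited computation, find asymptotically no larger independent sets or cuts than local algorithms do, while $C_d\log n$ products find the optimum.
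\end{abstract}

\maketitle

\section{Introduction}

Many iterative methods for estimation and optimization see their data only through products with a matrix. Given $W\in\RR^{n\times n}$, such a first-order algorithm computes
\begin{equation}\label{eq:alg}
u_t=f_t(y_1,\ldots,y_{t-1}),\qquad y_t=Wu_t,\qquad t=1,\ldots,T.
\end{equation}
Proximal gradient descent has this form. So does Approximate Message Passing (AMP) \cite{DMM}, once its Onsager correction is absorbed into $f_t$. A \emph{state evolution} replaces $W$ by a random mechanism that acts on each coordinate independently. For a symmetric Gaussian matrix this mechanism is \cite{Bol,BM}
\begin{equation}\label{eq:gauss}
y_t[i]\approx Z_t[i]+\sum_{s<t}b_{ts}u_s[i],
\end{equation}
where $Z$ has i.i.d.\ Gaussian rows and the $b_{ts}$ are scalars.

The algorithm is \emph{separable} if $u_t[i]$ depends only on the past of coordinate $i$. In that case much is known beyond Gaussian matrices. The description \eqref{eq:gauss} is universal over Wigner matrices \cite{BLM,CL,DK}, and there are analogous theorems for structured ensembles \cite{DLS,WZF,GJKP}. On sparse random graphs a separable algorithm is local, and its non-Gaussian limit is given by the dynamic cavity method on a tree \cite{NB,KM,LRW}.

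Image denoisers, singular value thresholding and proximal maps of structured penalties are not separable. State evolution for Lipschitz maps of this kind was proved for Gaussian matrices in \cite{BMN,GB,Reeves} and for rotationally invariant matrices in \cite{FPRSS}. Lovig, Wang and Fan \cite{LWF} asked whether it is universal. They showed that universality can fail when an iterate has a very large coordinate, and they proved it over Wigner matrices for non-linearities approximable by polynomials with a Bounded Composition Property (BCP). Nguyen, Lu and Sen \cite{NLS} have since proved universality for smooth spectral denoisers under rank-one sensing. Each of these results treats one family of matrices, and in each the limit is Gaussian. The simplest sparse matrix shows what changes outside this class.

\begin{example}[A non-linear Onsager term]
Let $W$ be the adjacency matrix of a uniformly random perfect matching of $[n]$, and let $j$ be the partner of $i$. Then $y_1[j]=u_1[i]$ and $y_2[i]=f_2(y_1)[j]$. Thus $y_2[i]$ depends on $u_1[i]$ through the response of the $j$-th output of $f_2$ to a change of order one in its $j$-th input. The divergence of $f_2$ does not determine this response. Nor can one unroll the algorithm on a tree, since $f_2(y_1)[j]$ may depend on every edge of the matching.
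\end{example}

This raises two questions. Does a non-separable algorithm have a state evolution on such a matrix at all? And can it distinguish two ensembles that separable algorithms cannot?

\subsection{Main results}

We answer both questions for matrices whose law is invariant under relabeling of the coordinates. In the first three results below, the number of iterations is fixed.

\begin{enumerate}
\item We prove a state evolution for any two Lipschitz systems connected through a uniformly random permutation, provided its one-site laws are uniformly square-integrable (Theorem \ref{thm:SE}). This covers \eqref{eq:alg} with $W=\Pi M\Pi^\top$ for an \emph{arbitrary} matrix $M$ of bounded norm. The matrix enters the state evolution only through a separable algorithm.

\item Suppose two permutation-invariant ensembles of bounded norm give the same deterministic limits for separable algorithms. Then they give the same dynamics for all Lipschitz non-separable algorithms with uniformly square-integrable iterates (Theorem \ref{thm:univ}). No condition like the BCP is needed, and the limit need not be Gaussian.

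\item For bounded Lipschitz updates, we compute the state evolution on bounded-degree graphs with a Galton--Watson limit (Theorem \ref{thm:sparse}). With a cutoff that is removed after $n\to\infty$, it also describes sparse Erd\H{o}s--R\'enyi graphs and symmetric L\'evy matrices (Corollary \ref{cor:levy}).

\item On a randomly labeled graph of bounded degree, an algorithm that makes at most $c\log n$ adaptive products with $0/1$ vectors does asymptotically no better than a local algorithm, for objectives such as independent set and cut (Theorem \ref{thm:query}). The computation between products is unrestricted. On random $d$-regular graphs with $d$ large, exceeding half of the maximum independent set by a constant factor takes $\Theta_d(\log n)$ products (Corollary \ref{cor:query}).
\end{enumerate}

The first result is a non-linear counterpart of the asymptotic independence of randomly permuted matrices \cite{Male,ACDGM}. It is also a counterpart of density evolution for turbo codes \cite{RU}, where the two components joined by the interleaver act locally. For the fourth, the limitation of local algorithms is due to \cite{GS,RV}, and it was extended to low-degree polynomials in \cite{Wein}. Those arguments use stability of the algorithm under resampling of the graph, which we do not assume. The matrix--vector query model is studied in \cite{SWYZ}. Our reduction in that model is a discrete relative of the reduction of adaptive algorithms to block Krylov methods under rotational invariance \cite{CDLLN}.

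The first three results give convergence in probability, without a rate. All four need invariance under permutations. In particular they do not cover the Wigner matrices with non-identically distributed entries allowed in \cite{LWF}, or matrices randomized only by signs.

The results are stated in Sections \ref{sec:general} and \ref{sec:sparse}. Section \ref{sec:ideas} explains the main argument, which is an entropy computation, and the appendices contain the proofs.

\subsection{Notation and conventions}

For $x=(x_1,\ldots,x_T)\in\RR^{n\times T}$, we write $x_{<t}$ and $x_{\le t}$ for its initial columns, $x[i]$ for row $i$, and $x[S]$ for the rows in $S$. The empirical law of the rows is $\emp(x)$. We set
\[
\|x\|_n=\frac{\|x\|_\Fro}{\sqrt n},\qquad
\tau_R(x)=\Big(\frac1n\sum_{i=1}^n\|x[i]\|_2^2\,\one\{\|x[i]\|_2>R\}\Big)^{1/2},
\]
so that
\begin{equation}\label{eq:tail}
n^{-1/2}\|x[S]\|_\Fro\le R\sqrt{|S|/n}+\tau_R(x).
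\end{equation}
Random arrays are compared in the distance
\[
\dist(x,X)=\inf\,\EE\min(\|x-X\|_n,1),
\]
where the infimum is over couplings. This compares the arrays coordinate by coordinate, so it controls non-separable test functions as well as empirical laws.

Lipschitz constants refer to Euclidean and Frobenius norms, and a function of no arguments is a constant. The quadratic Wasserstein distance is $\Wass$, and Shannon entropy is $H$. The index $I$ is always uniform on $[n]$ and independent of everything else. An event holds with high probability (w.h.p.) if its probability tends to 1. Dependence on $n$ is usually suppressed.

\section{State evolution under permutation invariance}\label{sec:general}

The algorithm and the matrix play symmetric roles in our argument, so we work in a setting that treats them alike. Fix a partition $[T]=\cA\sqcup\cB$ and maps $F_t:\RR^{n\times(t-1)}\to\RR^n$. For a uniformly random permutation matrix $\Pi$, let
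\begin{equation}\label{eq:true}
x_t=\begin{cases}F_t(x_{<t}),&t\in\cA,\\ \Pi F_t(\Pi^\top x_{<t}),&t\in\cB.\end{cases}
\end{equation}
Algorithm \eqref{eq:alg} with $W=\Pi M\Pi^\top$ is the case $x_{2t-1}=u_t$, $x_{2t}=y_t$, where $\cB$ consists of the even times and $F_{2t}(x)=Mx_{2t-1}$.

\subsection{A general state evolution}

Let $\alpha=(\alpha_t)_{t\in\cA}$ and $\beta=(\beta_t)_{t\in\cB}$ be families of random continuous functions $\alpha_t,\beta_t:\RR^{t-1}\to\RR$. We call them \emph{scalar systems}. Take independent copies $\alpha^1,\ldots,\alpha^n$ and $\beta^1,\ldots,\beta^n$, and define the \emph{decoupled recursions}
\begin{align}
X_t&=F_t(X_{<t})\quad(t\in\cA),&X_t[i]&=\beta^i_t(X_{<t}[i])\quad(t\in\cB),\label{eq:X}\\
X'_t&=F_t(X'_{<t})\quad(t\in\cB),&X'_t[i]&=\alpha^i_t(X'_{<t}[i])\quad(t\in\cA).\label{eq:Xp}
\end{align}
Each recursion keeps one side of \eqref{eq:true} and replaces the other by independent scalar systems.

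For $i\in[n]$ and $z\in\RR^T$, let $X^{i,z}$ be computed by \eqref{eq:X}, except that at each time $s$ the $i$-th entry is overwritten by $z_s$ before the recursion continues. The \emph{cavity response} of coordinate $i$ is
\begin{equation}\label{eq:cavity}
\alpha_t^{[i]}(z_{<t})=F_t\big(X^{i,z}_{<t}\big)[i],\qquad t\in\cA.
\end{equation}
Define $\beta^{[i]}_t$ for $t\in\cB$ from \eqref{eq:Xp} in the same way.

\begin{definition}[State evolution]\label{def:SE}
The laws of $\alpha$ and $\beta$ are specified by
\[
\alpha\overset{\text{law}}{=}\alpha^{[I]},\qquad \beta\overset{\text{law}}{=}\beta^{[I]}.
\]
This is a forward recursion, because $\alpha^{[I]}_{\le t}$ involves only $\beta_{<t}$ and $\beta^{[I]}_{\le t}$ involves only $\alpha_{<t}$. The \textbf{state evolution} of \eqref{eq:true} is the resulting array $X$. The \textbf{one-site law} $\mu_n$ is the law of the solution $z\in\RR^T$ of
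\begin{equation}\label{eq:scalar}
z_t=\alpha_t(z_{<t})\quad(t\in\cA),\qquad z_t=\beta_t(z_{<t})\quad(t\in\cB),
\end{equation}
with $\alpha$ and $\beta$ independent.
\end{definition}

\begin{theorem}\label{thm:SE}
Fix $T$ and $L$, and let $F_1,\ldots,F_T$ be deterministic $L$-Lipschitz maps. Suppose that
\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\limsup_{n\to\infty}\int\|z\|_2^2\,\one\{\|z\|_2>R\}\,d\mu_n(z)=0.
\end{equation}
Then
\[
\dist(x,X)\to0\qquad\text{and}\qquad\dist(\Pi^\top x,X')\to0.
\]
Moreover, $\Phi(x)-\EE\Phi(X)\to0$ in probability for any sequence of functions $\Phi:\RR^{n\times T}\to\RR$ that are $1$-Lipschitz for $\|\cdot\|_n$.
\end{theorem}

Condition \eqref{eq:UI} is automatic when the entries of all $F_t$ are uniformly bounded. It cannot be omitted. If $\cB=\{1\}$ and $F_1=\sqrt n\,e_1$, then $\|x_1\|_n=1$, whereas $X_1=0$ with probability tending to $1/e$. This is the same localization effect as in \cite[Example 1.1]{LWF}.

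For algorithm \eqref{eq:alg}, the first conclusion replaces \eqref{eq:gauss} by a random, possibly non-linear, function of the past of coordinate $i$. The second conclusion describes the same run in the coordinates of $M$. There the non-separable algorithm looks like the \emph{separable} algorithm \eqref{eq:Xp}, with i.i.d.\ side information $\alpha^i$.

\begin{example}[Linear measurements]
Let $W=M\Pi^\top$, where $M\in\RR^{m\times n}$ is any deterministic matrix of bounded norm. For deterministic $\theta_*$ and $e$, bounded deterministic coefficients $c_t$, and uniformly Lipschitz denoisers $\eta_t$, start from $\theta_1=0$, $r_0=0$ and iterate
\[
r_t=W\theta_*+e-W\theta_t+c_tr_{t-1},\qquad \theta_{t+1}=\eta_t(\theta_t+W^\top r_t).
\]
Put $x_{2t-1}=\theta_*-\theta_t$ and $x_{2t}=W^\top r_t=\Pi M^\top r_t$. The residual $r_t$ is an affine function of $\Pi^\top x_{<2t}$, so this is an instance of \eqref{eq:true}. Theorem \ref{thm:SE} therefore applies whenever \eqref{eq:UI} holds.
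\end{example}

\subsection{Universality classes}

Call a sequence of random matrices $W\in\RR^{n\times n}$ an \emph{invariant ensemble} if $PWP^\top$ has the law of $W$ for every permutation matrix $P$, and $\|W\|_\op\le C$ w.h.p.\ for a constant $C$.

\begin{definition}\label{def:equiv}
Consider the separable algorithms \eqref{eq:alg} with
\[
u_t[i]=\mathring f_t(y_{<t}[i],\xi_i).
\]
Here the $\xi_i$ are i.i.d., independent of $W$, with a fixed finitely supported law, and each $\mathring f_t(\cdot,\xi)$ is a fixed bounded Lipschitz function. Two invariant ensembles are \textbf{separably equivalent} if, for every such algorithm, $\emp(u,y)$ converges in $\Wass$, in probability, to the same deterministic limit under both.
\end{definition}

\begin{theorem}\label{thm:univ}
Let $W,W'$ be separably equivalent invariant ensembles. Fix $T$ and $L$, and let $f_1,\ldots,f_T$ be deterministic $L$-Lipschitz maps. Let $(u,y)$ and $(u',y')$ be the iterates of \eqref{eq:alg} under $W$ and $W'$. Suppose that for every $t$ and $\epsilon>0$,
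\begin{equation}\label{eq:UI2}
\lim_{R\to\infty}\limsup_{n\to\infty}\PP[\tau_R(u_t)>\epsilon]=0.
\end{equation}
Then $\dist\big((u,y),(u',y')\big)\to0$.
\end{theorem}

Condition \eqref{eq:UI2} needs to be checked for only one of the two ensembles.

\begin{example}[Wigner matrices]
Let $\sqrt nW$ be symmetric with i.i.d.\ entries on and above the diagonal, from a fixed law with mean 0, variance 1 and all moments finite. By \cite[Theorem 2.4]{WZF}, separable Lipschitz AMP with side information as above has the same deterministic $\Wass$-limit under $W$ and under the GOE, provided its state evolution covariances are non-singular. Any algorithm in Definition \ref{def:equiv} is an AMP algorithm in the variables $y_t-\sum_{s<t}b_{ts}u_s$. Adding $\epsilon$ times a fresh random sign to each $u_t[i]$ makes the covariances non-singular and moves the iterates by $O(\epsilon)$ in $\|\cdot\|_n$. So $W$ is separably equivalent to the GOE, and Theorem \ref{thm:univ} applies.
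\end{example}

Multiplication by a second matrix is itself a non-separable Lipschitz map. This gives a replacement principle for algorithms that use several matrices.

\begin{corollary}\label{cor:several}
Let $W_1,\ldots,W_k$ be independent invariant ensembles, and likewise $W_1',\ldots,W_k'$, with $W_j$ separably equivalent to $W_j'$ for each $j$. Fix $T$, $L$ and indices $j(t)\in[k]$, and consider
\[
u_t=f_t(y_{<t}),\qquad y_t=W_{j(t)}u_t,
\]
where each $f_t$ is deterministic and $L$-Lipschitz with values in $[-L,L]^n$. Then the iterates under the two families satisfy $\dist\big((u,y),(u',y')\big)\to0$.
\end{corollary}

\section{Sparse and heavy-tailed matrices}\label{sec:sparse}

\subsection{An explicit non-Gaussian state evolution}

In this subsection $T$ and $L$ are fixed, and
\begin{equation}\label{eq:bounded}
u_t=f_t(y_{<t}),\qquad y_t=\psi(Wu_t).
\end{equation}
Each $f_t$ is a deterministic $L$-Lipschitz map with values in $[-1,1]^n$. The function $\psi:\RR\to[-1,1]$ is fixed, $1$-Lipschitz, and applied entrywise. Its role is to saturate the products when $W$ has heavy tails. Under the next assumption the entries of $Wu_t$ are bounded, and $\psi$ may be taken linear on their range.

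\begin{assumption}\label{ass:GW}
$W$ is the weighted adjacency matrix of a random graph on $[n]$ whose law is permutation-invariant. Its degrees and the absolute values of its weights are bounded by a constant. For every $r$, the empirical law of its weighted balls of radius $r$ converges weakly, in probability, to the law of the ball around the root of the following tree. The root has $D\sim P$ children, where $\EE D>0$. Every other vertex independently has $D^\circ$ children, where
\[
\PP[D^\circ=k]=\frac{(k+1)P(k+1)}{\EE D}.
\]
The edge weights are i.i.d.\ with law $\rho$.
\end{assumption}

A random $d$-regular graph with bounded i.i.d.\ weights satisfies this with $D=d$ and $D^\circ=d-1$. See \cite{vdH} for background on local convergence.

\begin{definition}[Sparse state evolution]\label{def:sparse}
We define random functions $g_t:\RR^{t-1}\to[-1,1]$ recursively, starting from $g_1=u_1[I]$. Given the joint law of $g_{\le t}$, take independent copies $g^k$, independent weights $w_k\sim\rho$ and an independent $D\sim P$, and set
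\begin{equation}\label{eq:chi}
\chi_s(a)=\sum_{k=1}^{D}w_k\,g_s^k(w_ka),\qquad a\in\RR^{s-1},\quad s\le t.
\end{equation}
Define $\chi^\circ$ in the same way with $D^\circ$ in place of $D$. With independent copies $\chi^1,\ldots,\chi^n$ of $\chi$, the state evolution is
\begin{equation}\label{eq:sparseSE}
U_s=f_s(Y_{<s}),\qquad Y_s[i]=\psi\big(\chi_s^i(U_{<s}[i])\big).
\end{equation}
Now run \eqref{eq:sparseSE} with $\chi^I_s$ replaced by $\chi_s^\circ+h_s$ at the single coordinate $I$, where $\chi^\circ$ is independent of the rest. The functions $h_{<s}\mapsto U_s[I]$ for $s\le t+1$ give the joint law of $g_{\le t+1}$.
\end{definition}

\begin{theorem}\label{thm:sparse}
Under Assumption \ref{ass:GW}, the iterates of \eqref{eq:bounded} satisfy $\dist\big((u,y),(U,Y)\big)\to0$.
\end{theorem}

To see the relation with AMP, take $D=d$ and $w_k=\pm d^{-1/2}$, and formally let $d\to\infty$. A Taylor expansion of \eqref{eq:chi} gives the Gaussian term $\sum_kw_kg_t^k(0)$ and the linear term $\sum_sa_s\EE\,\partial_sg_t(0)$. These are the two terms of \eqref{eq:gauss}, and $\EE\,\partial_sg_t(0)$ is the usual normalized divergence. This expansion is not used in the proofs.

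We next allow unbounded degrees and weights.

\begin{assumption}\label{ass:levy}
$W$ is symmetric with zero diagonal, and its entries above the diagonal are i.i.d.\ copies of a variable $w=w(n)$. There is a non-zero measure $\nu$ on $\RR\setminus\{0\}$, finite outside each neighborhood of 0, such that $n\,\PP[w\in\cdot\,]\to\nu$ weakly on $\RR\setminus[-\epsilon,\epsilon]$ whenever $\pm\epsilon$ are not atoms of $\nu$. In addition, either
\begin{enumerate}[(a)]
\item $\lim_{\epsilon\to0}\limsup_n n\,\EE[|w|\one\{|w|\le\epsilon\}]=0$, or
\item $w$ has a symmetric law and $\lim_{\epsilon\to0}\limsup_n n\,\EE[w^2\one\{|w|\le\epsilon\}]=0$.
\end{enumerate}
\end{assumption}

Case (a) includes Erd\H{o}s--R\'enyi graphs of constant average degree. Case (b) includes L\'evy matrices, where $w=n^{-1/p}S$ for a symmetric $p$-stable variable $S$ and $0<p<2$. We treat a heavy-tailed matrix as a weighted sparse graph, following \cite{BCC}.

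Take $R$ large, with $\pm R$ and $\pm1/R$ not atoms of $\nu$. Let $c$ be the $\nu$-mass of $\{1/R<|w|\le R\}$, and let $\rho_R$ be the normalized restriction of $\nu$ to this set. For $N\sim\mathrm{Poisson}(c)$, let $\Delta$ be the least positive integer with $(1+c)\PP[N\ge\Delta]\le1/R$. Let $P_R$ be the law of
\[
\one\{N\le\Delta\}\cdot\mathrm{Binomial}\big(N,\PP[N<\Delta]\big).
\]
It is within $1/R$ of $\mathrm{Poisson}(c)$ in total variation. So for $(P,\rho)=(P_R,\rho_R)$, the weights in \eqref{eq:chi} approximate a Poisson process of intensity $\nu$.

\begin{corollary}\label{cor:levy}
Under Assumption \ref{ass:levy}, let $(u,y)$ be the iterates of \eqref{eq:bounded}, and let $(U^R,Y^R)$ be given by Definition \ref{def:sparse} for $(P_R,\rho_R)$. Then
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\dist\big((u,y),(U^R,Y^R)\big)=0.
\]
\end{corollary}

\subsection{Algorithms without continuity}

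On sparse graphs we can replace the Lipschitz condition by a bound on precision, and let $T$ grow. A \emph{$T$-query algorithm} is a recursion \eqref{eq:alg} in which the $f_t$ are arbitrary, possibly randomized, maps into $\{0,1\}^n$. Its output is $u_{T+1}$. A product with a vector of $b$-bit integers costs $b$ queries. Some bound on precision is necessary, since one product with $(2^j)_{j\le n}$ reveals an adjacency matrix completely.

Let $M$ be the adjacency matrix of a graph of maximum degree at most $d$. For a function $\phi:\{0,1\}\times\{0,\ldots,d\}\to[-1,1]$, define
\[
\val_M(v)=\frac1n\sum_{a=1}^n\phi\big(v[a],(Mv)[a]\big).
\]
The choice $\phi(v,y)=\one\{v=1,y=0\}$ gives the independent set problem, and $\phi(v,y)=(1-v)y/d$ gives maximum cut. A \emph{local rule of radius $r$} puts i.i.d.\ uniform labels on the vertices. It then computes $v[a]\in\{0,1\}$ as a fixed measurable function of the isomorphism class of the labeled ball of radius $r$ rooted at $a$.

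\begin{theorem}\label{thm:query}
Let $d\ge1$, let $M$ be the adjacency matrix of any graph on $n\ge2$ vertices with maximum degree at most $d$, and let $W=\Pi M\Pi^\top$. Every $T$-query algorithm satisfies
\[
\EE\val_W(u_{T+1})\le\sup\EE\val_M(v)+5(d+1)^{2T+1}\sqrt{\frac{\log(n+1)}{n}},
\]
where the supremum is over the outputs $v$ of local rules of radius $T$.
\end{theorem}

Let $\loc_d(\phi)$ be the supremum of the expected value of $\phi$ at the root of the infinite $d$-regular tree, over local rules of finite radius. This is the value of the best factor of i.i.d.

\begin{corollary}\label{cor:query}
Fix $d\ge3$, and let $W$ be the adjacency matrix of a uniformly random $d$-regular graph. Let $V_n(T)$ be the largest value of $\EE\val_W(u_{T+1})$ over $T$-query algorithms.
\begin{enumerate}[(a)]
\item If $T\to\infty$ and $T\le\frac{\log n}{5\log(d+1)}$, then $V_n(T)\to\loc_d(\phi)$.
\item If $T\ge(d+2)\log_2n$, then $V_n(T)-\EE\max_v\val_W(v)\to0$.
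\item Fix $\epsilon\in(0,1)$ and $d\ge d_0(\epsilon)$. The number of queries needed to output an independent set of expected size at least $(1+\epsilon)\frac{\log d}{d}n$ is $\Theta_d(\log n)$.
\end{enumerate}
\end{corollary}

For example, part (a) bounds any network that alternates sums over graph neighborhoods with arbitrary global layers. It applies as long as the graph enters only through these sums, and the summed features have at most $\log n/(5\log(d+1))$ bits per vertex in total.

\section{Proof ideas}\label{sec:ideas}

Theorems \ref{thm:SE}, \ref{thm:univ} and \ref{thm:sparse} all follow from one statement. It says that the two decoupled recursions describe the true system as soon as their empirical laws agree.

\begin{theorem}\label{thm:match}
Fix $T$ and $L$. Let $F=(F_t)_{t\le T}$ be possibly random maps, and let $\alpha,\beta$ be any scalar systems, with all $F_t,\alpha_t,\beta_t$ almost surely $L$-Lipschitz. Define $X,X'$ by \eqref{eq:X}--\eqref{eq:Xp}, using copies $\alpha^i,\beta^i$ independent of $F$. Suppose that $\emp(X)$ and $\emp(X')$ converge in $\Wass$, in probability, to the same deterministic law $\mu$.

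Then one can construct a uniform permutation $\Pi$, independent of $F$, such that the solution of \eqref{eq:true} satisfies
\[
\|x-X\|_n\to0\quad\text{and}\quad\|x-\Pi X'\|_n\to0\qquad\text{in probability.}
\]
\end{theorem}

The proof generates the trajectories first and the permutation afterwards. Since the empirical laws agree, there are permutations $\tPi$ with $X\approx\tPi X'$. For any of them, $X$ nearly solves \eqref{eq:true}. We choose $\tPi$ at random among them and show that its law is nearly uniform.

Suppose for the moment that all entries lie in a finite alphabet and that the matching is exact. Let $H_t$ be the conditional entropy of $z_t$ given $z_{<t}$ under $\mu$. The array $X$ receives randomness only at times in $\cB$, independently across rows, so its entropy is $n\sum_{t\in\cB}H_t$. In the same way, $X'$ has entropy $n\sum_{t\in\cA}H_t$. Given both arrays, the freedom to permute equal rows leaves $\tPi$ with entropy about $\log n!-n\sum_tH_t$. The three terms add up to $\log n!$. Finally, $\tPi$ determines $X$ and $X'$, because one can run \eqref{eq:true} forward in time. So $\tPi$ carries all of this entropy, and a transportation inequality makes it close to uniform in Hamming distance.

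The splitting of $\sum_tH_t$ between two alternating parties is the chain rule for causally conditioned entropy \cite{Kramer}. The passage from nearly maximal entropy to a Hamming coupling goes back to Ornstein \cite{Ornstein} and Marton \cite{Marton}. To make the count rigorous, we round the iterates on a hierarchy of grids, finest at the first step. Then the mismatches at each step cost little entropy. This is done in Appendix \ref{app:match}.

Appendices \ref{app:cavity} and \ref{app:sparse} verify the hypothesis of Theorem \ref{thm:match}. The cavity construction is chosen so that a random row of either decoupled recursion solves the same scalar equation \eqref{eq:scalar}.

Theorem \ref{thm:query} uses a more direct argument, given in Appendix \ref{app:query}. The algorithm cannot tell apart two vertices with the same history. Seen from the graph, its next query is therefore a uniformly random subset, of prescribed size, of each class of such vertices. Independent coins at the vertices reproduce this up to a small error.

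\appendix

\section{Matching the decoupled recursions}\label{app:match}

We prove Theorem \ref{thm:match}. For $p\in[0,1]$ and $k\ge1$, put
\[
\kappa(p,k)=-p\log p-(1-p)\log(1-p)+p\log k.
\]
This function is concave in $p$, increasing on $[0,1/2]$, and zero at $p=0$. Fix $\epsilon\in(0,1)$.

\medskip\noindent\textbf{Step 1: Rounding.}
Set $\delta_T=\epsilon$ and $\gamma_{T+1}=\epsilon/(6T)$. For $t=T,\ldots,1$ in this order, make the following choices, none of which depends on $n$.
\begin{itemize}
\item Choose a step function $Q_t:\RR\to\RR$ with finitely many jumps and $k_t$ values, such that $\|Q_t(z_t)-z_t\|_{L^2(\mu)}<\delta_t/2$. No jump may lie at an atom of the $t$-th marginal of $\mu$.
\item Choose $0<\gamma_t\le\gamma_{t+1}$ with $2\|Q_t\|_\infty\sqrt{\gamma_t}\le\delta_t/2$ and $\kappa(3T\gamma_t,k_t)\le\epsilon^2$.
\item Choose $\eta_t>0$ such that $z_t$ lies within distance $\eta_t$ of a jump of $Q_t$ with $\mu$-probability less than $\gamma_t/2$.
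\item Choose $0<\delta_{t-1}\le\delta_t$ with $L^2T\delta_{t-1}^2/\eta_t^2\le\gamma_t/2$.
\end{itemize}
Define a rounded version of \eqref{eq:X}, with the same $\beta^i$, by
\[
\hX_t=Q_t\big(F_t(\hX_{<t})\big)\quad(t\in\cA),\qquad
\hX_t[i]=Q_t\big(\beta_t^i(\hX_{<t}[i])\big)\quad(t\in\cB).
\]
Define $\hX'$ from \eqref{eq:Xp} in the same way. We claim that w.h.p., for every $t$,
\begin{equation}\label{eq:round}
\#\{i:\hX_t[i]\ne Q_t(X_t[i])\}\le\gamma_tn,\qquad\|\hX_t-X_t\|_n\le\delta_t.
\end{equation}

Suppose this holds before time $t$. The vector that is rounded to produce $\hX_t$ is within $L\sqrt T\delta_{t-1}$ of $X_t$ in $\|\cdot\|_n$. Hence it differs from $X_t$ by more than $\eta_t$ in at most $\gamma_tn/2$ entries. Since $\emp(X)\to\mu$, w.h.p.\ at most $\gamma_tn/2$ entries of $X_t$ lie within $\eta_t$ of a jump. This gives the first bound. By $\Wass$-convergence, $\|Q_t(X_t)-X_t\|_n\le\delta_t/2$ w.h.p. Together with the first bound and the choice of $\gamma_t$, this gives the second. The same argument proves \eqref{eq:round} for $\hX'$ and $X'$.

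Let $\omega_t$ be the total variation distance between $\emp(\hX_{\le t})$ and $\emp(\hX'_{\le t})$. The arrays $(Q_s(X_s))_{s\le t}$ and $(Q_s(X_s'))_{s\le t}$ have empirical laws converging to the same law on a finite set. So \eqref{eq:round} and the monotonicity of $\gamma_s$ give, for all large $n$,
\begin{equation}\label{eq:pt}
p_t:=\EE\omega_t\le3T\gamma_t\le\epsilon/2,\qquad\kappa(p_t,k_t)\le\epsilon^2.
\end{equation}

\medskip\noindent\textbf{Step 2: The matching.}
There is a permutation $\tPi$ such that, for all $t$ simultaneously,
\begin{equation}\label{eq:nested}
\#\{i:\hX_{\le t}[i]\ne(\tPi\hX'_{\le t})[i]\}=n\omega_t.
\end{equation}
To construct it, pair rows of $\hX$ with identical rows of $\hX'$ for as long as possible. Among the remaining rows, pair those agreeing up to time $T-1$, then up to time $T-2$, and so on. After the stage for time $t$, the unpaired rows with any given prefix of length $t$ all belong to one array. The number of unpaired rows in each array is then $n\omega_t$, which proves \eqref{eq:nested}.

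Given everything so far, draw $\tPi$ uniformly from the permutations satisfying \eqref{eq:nested}. This set is a non-empty union of cosets of the group $\Gamma$ of permutations fixing $\hX$. The index $n!/|\Gamma|$ is a multinomial coefficient, so it is at most $\exp(nH(\emp(\hX)))$. Write
\[
H_t=H\big(\hX_t[I]\mid\hX_{<t}[I]\big),\qquad H_t'=H\big(\hX'_t[I]\mid\hX'_{<t}[I]\big).
\]
By concavity, $\EE H(\emp(\hX))\le H(\hX[I])=\sum_tH_t$. Therefore
\begin{equation}\label{eq:H1}
H(\tPi\mid\hX,\hX',F)\ge\log n!-n\sum_{t=1}^TH_t.
\end{equation}

\medskip\noindent\textbf{Step 3: Entropy of the arrays.}
For $t\in\cA$, the column $\hX_t$ is determined by $F$ and $\hX_{<t}$. Let $t\in\cB$. Fix $F$ and a value $\hat x$ that $\hX_{<t}$ takes with positive conditional probability. Then
\[
\{\hX_{<t}=\hat x\}=\bigcap_{i=1}^n\Big\{Q_s\big(\beta^i_s(\hat x_{<s}[i])\big)=\hat x_s[i]\text{ for all }s\in\cB,\ s<t\Big\}.
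\]
The $i$-th event involves only $\beta^i$. So, given $F$ and $\hX_{<t}$, the entries $\hX_t[i]$ are independent. Their laws are $K_t(\cdot\mid\hX_{<t}[i])$ for a kernel $K_t$ that depends on neither $i$ nor $F$. This kernel is then also the conditional law of $\hX_t[I]$ given $\hX_{<t}[I]$, and hence $H(\hX_t\mid\hX_{<t},F)=nH_t$.

The same reasoning applies to $\hX'$, and the two arrays are independent given $F$. Thus
\[
H(\hX,\hX'\mid F)=n\sum_{t\in\cB}H_t+n\sum_{t\in\cA}H_t'.
\]
To compare $H_t$ with $H_t'$, let $Z=\hX[I]$ and $Z'=(\tPi\hX')[I]$. Then $Z'$ has the law of $\hX'[I]$. The indicator $E=\one\{Z_{\le t}\ne Z'_{\le t}\}$ has mean $p_t$, and
\begin{align*}
H_t&\le H(E)+H(Z_t\mid Z_{<t},E)\\
&\le\kappa(p_t,k_t)+(1-p_t)H(Z_t'\mid Z'_{<t},E=0)\le\epsilon^2+H_t'.
\end{align*}
It follows that
\begin{equation}\label{eq:H2}
H(\hX,\hX'\mid F)\ge n\sum_{t=1}^TH_t-nT\epsilon^2.
\end{equation}

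\medskip\noindent\textbf{Step 4: The permutation nearly determines the arrays.}
Condition on $F$, $\tPi$, $\hX_{<t}$ and $\hX'_{<t}$. One of the vectors $\hX_t$ and $\tPi\hX_t'$ is then known: the first if $t\in\cA$, and the second if $t\in\cB$. The other differs from it in at most $n\omega_t$ entries. Apply Fano's inequality to each entry, and use the concavity and monotonicity of $\kappa$. This bounds the conditional entropy of $(\hX_t,\hX_t')$ by $n\kappa(p_t,k_t)$. Summing over $t$ and using \eqref{eq:pt},
\begin{equation}\label{eq:H3}
H(\hX,\hX'\mid\tPi,F)\le nT\epsilon^2.
\end{equation}
The chain rule and \eqref{eq:H1}--\eqref{eq:H3} now give
\begin{align*}
H(\tPi\mid F)&=H(\hX,\hX'\mid F)+H(\tPi\mid\hX,\hX',F)-H(\hX,\hX'\mid\tPi,F)\\
&\ge\log n!-2nT\epsilon^2.
\end{align*}

\medskip\noindent\textbf{Step 5: Conclusion.}
Apply Lemma \ref{lem:transport}(b) conditionally on $F$, and then Jensen's inequality. We obtain a permutation $\Pi$ that is uniform given $F$ and differs from $\tPi$ in at most $4\sqrt T\epsilon n$ rows on average. Let $S$ be the set of $i$ at which either these permutations differ or $\hX[i]\ne(\tPi\hX')[i]$. Then $\EE|S|\le(4\sqrt T+1)\epsilon n$. For $i\notin S$,
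\[
(X-\Pi X')[i]=(X-\hX)[i]-\big(\tPi(X'-\hX')\big)[i].
\]
By \eqref{eq:round} and \eqref{eq:tail}, w.h.p.
\[
\|X-\Pi X'\|_n\le2\sqrt T\epsilon+2R\sqrt{|S|/n}+\tau_R(X)+\tau_R(X').
\]
By $\Wass$-convergence, the last two terms are w.h.p.\ below any given constant once $R$ is large. For that $R$, the first two are small in expectation once $\epsilon$ is small. Letting $\epsilon\to0$ slowly enough with $n$, we get $\|X-\Pi X'\|_n\to0$ in probability.

Finally, let $x$ solve \eqref{eq:true} with this $\Pi$. Suppose that $\|x_{<t}-X_{<t}\|_n\to0$ in probability. Then also $\|\Pi^\top x_{<t}-X'_{<t}\|_n\to0$. Since $F_t$ is Lipschitz, $\|x_t-X_t\|_n\to0$ if $t\in\cA$, and $\|x_t-\Pi X_t'\|_n\to0$ if $t\in\cB$. Each of these two limits implies the other. Induction on $t$ completes the proof. \qed

\section{The cavity construction and universality}\label{app:cavity}

The next lemma is stated for \eqref{eq:X}. It applies equally to \eqref{eq:Xp} with the two sides exchanged.

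\begin{lemma}\label{lem:cavity}
Let $(F_t)_{t\in\cA}$ be possibly random maps, independent of the $\beta^i$. Suppose that these maps and all $\beta_t$ are almost surely $L$-Lipschitz. There is a constant $C=C(L,T)$ such that:
\begin{enumerate}[(a)]
\item Each $\alpha_t^{[i]}$ is $C$-Lipschitz.
\item The row $X[I]$ has the law of the solution of \eqref{eq:scalar}, with $\alpha=\alpha^{[I]}$ and an independent $\beta$.
\end{enumerate}
If $(F_t)_{t\in\cA}$ are deterministic, then also:
\begin{enumerate}[(a)]
\setcounter{enumi}{2}
\item For every $R>0$ and every $\Phi$ that is $1$-Lipschitz for $\|\cdot\|_n$, with $\Phi(X)$ integrable,
\[
\EE|\Phi(X)-\EE\Phi(X)|\le C\big(Rn^{-1/4}+\EE\tau_R(X)\big).
\]
\item If the law of $X[I]$ converges to $\mu$ in $\Wass$, then $\emp(X)\to\mu$ in $\Wass$, in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider two runs $X,\widetilde X$ of \eqref{eq:X} that use the same $F$ and the same $\beta^j$ for $j\notin S$, and in which the rows in $S$ are overwritten arbitrarily. Every update is $L$-Lipschitz in the Frobenius norm, so
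\[
\|X_{\le t}-\widetilde X_{\le t}\|_\Fro\le(1+L)\|X_{<t}-\widetilde X_{<t}\|_\Fro+\|X[S]-\widetilde X[S]\|_\Fro.
\]
Iterating gives
\begin{equation}\label{eq:overwrite}
\|X-\widetilde X\|_\Fro\le C\|X[S]-\widetilde X[S]\|_\Fro.
\end{equation}
Taking $S=\{i\}$ proves (a).

Overwriting row $i$ by its own value changes nothing. Hence $X[i]$ solves \eqref{eq:scalar} with the pair $(\alpha^{[i]},\beta^i)$. The response $\alpha^{[i]}$ does not involve $\beta^i$, and the law of $\beta^i$ does not depend on $i$. This proves (b).

For (c), let $E=\{\Phi(X)>\EE\Phi(X)\}$, and assume $p=\PP[E]>0$. By Lemma \ref{lem:transport}(a), we can couple the conditional law of $(\beta^i)_{i\le n}$ given $E$ with its unconditional law, so that the set $S$ of differing indices has $\EE|S|\le\sqrt{(n/2)\log(1/p)}$. The two resulting arrays satisfy \eqref{eq:overwrite}. By \eqref{eq:tail},
\begin{align*}
\tfrac12\EE|\Phi(X)-\EE\Phi(X)|&=p\big(\EE[\Phi(X)\mid E]-\EE\Phi(X)\big)\\
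&\le Cp\Big(2R\Big(\frac{\log(1/p)}{2n}\Big)^{1/4}+\EE[\tau_R(X)\mid E]+\EE\tau_R(X)\Big).
\end{align*}
Now use $p\log^{1/4}(1/p)\le1$ and $p\,\EE[\tau_R(X)\mid E]\le\EE\tau_R(X)$.

Under the hypothesis of (d), $\lim_R\limsup_n\EE\tau_R(X)^2=0$. Apply (c) to $\int\varphi\,d\emp(X)$ for bounded Lipschitz $\varphi$. This shows that $\emp(X)\to\mu$ weakly in probability, and the bound on $\tau_R$ upgrades the convergence to $\Wass$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SE}]
By induction on time and Lemma \ref{lem:cavity}(a), the scalar systems of Definition \ref{def:SE} are Lipschitz with a constant depending only on $L$ and $T$. By part (b), both $X[I]$ and $X'[I]$ have law $\mu_n$. By \eqref{eq:UI}, every subsequence has a further subsequence along which $\mu_n$ converges in $\Wass$. Along it, part (d) verifies the hypothesis of Theorem \ref{thm:match}. This proves the first two limits. The statement about $\Phi$ then follows from part (c).
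\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Replace each matrix by 0 when its norm exceeds $C$. This preserves invariance and separable equivalence, so we may assume that both norms are always at most $C$. By invariance we may also replace $W$ by $\Pi W\Pi^\top$ for an independent $\Pi$. Then \eqref{eq:alg} is an instance of \eqref{eq:true}, with deterministic maps at the odd times and multiplication by the random matrix $W$ at the even times. The same holds for $W'$.

\medskip\noindent\textbf{Bounded non-linearities.}
Suppose first that all $f_t$ take values in $[-R,R]^n$. Define $\alpha,\beta$ by Definition \ref{def:SE} for $W$, averaging the law of $\beta^{[I]}$ over $W$ as well. By Lemma \ref{lem:cavity}(a), both are uniformly Lipschitz, and $\alpha$ is bounded by $R$. So $\alpha$ takes values in a fixed set that is compact for locally uniform convergence. Pass to a subsequence along which its law converges weakly.

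Fix $\delta>0$. Approximating the limit law, we find a finitely supported scalar system $\alpha^\delta$ in the same compact set, whose law does not depend on $n$. For all large $n$ it can be coupled with $\alpha$ so that
\[
\PP\Big[\max_t\sup_{\|z\|_2\le1/\delta}|\alpha_t(z)-\alpha_t^\delta(z)|>\delta\Big]\le\delta.
\]
Use this coupling independently at each coordinate. Let $X'$ and $X'^{\delta}$ be the two solutions of \eqref{eq:Xp} with the matrix $W$. Both are bounded in $\|\cdot\|_n$ by a constant, so only a fraction $O(\delta^2)$ of their rows have norm above $1/\delta$. W.h.p.\ the coupling fails on at most $2\delta n$ coordinates. The Lipschitz bounds then give $\|X'-X'^{\delta}\|_n\le C'\sqrt\delta$ w.h.p. The same estimate holds with $W'$ in place of $W$.

The array $X'^{\delta}$ is produced by an algorithm as in Definition \ref{def:equiv}. So its empirical law has a limit $\mu^\delta$ common to $W$ and $W'$. The estimate above shows that $\mu^\delta$ is Cauchy in $\Wass$ as $\delta\to0$. If $\mu$ is its limit, then $\emp(X')\to\mu$ in $\Wass$, in probability, for both ensembles.

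For the ensemble $W$, the law of $X'[I]$ converges to $\mu$ in $\Wass$, by convexity of $\Wass^2$ and bounded convergence. By Lemma \ref{lem:cavity}(b), this is also the law of $X[I]$. Part (d) gives $\emp(X)\to\mu$. Theorem \ref{thm:match} now applies to each ensemble with the \emph{same} $\alpha$, $\beta$ and $X$. Both runs of the algorithm are therefore close to $X$ in $\dist$. Every subsequence has a further subsequence of this kind, so the bounded case is proved.

\medskip\noindent\textbf{General non-linearities.}
Let $f_t^R$ be $f_t$ with its entries clipped to $[-R,R]$, and let $(u^R,y^R)$ and $(u'^R,y'^R)$ be the corresponding iterates. The function
\[
\mathcal E_R(y)=\sum_t\|f_t(y_{<t})-f_t^R(y_{<t})\|_n
\]
is Lipschitz for $\|\cdot\|_n$, uniformly in $R$. Since $f_t$ and $f_t^R$ are both $L$-Lipschitz, induction on $t$ gives
\begin{equation}\label{eq:clip}
\|(u,y)-(u^R,y^R)\|_n\le C'\min\{\mathcal E_R(y),\mathcal E_R(y^R)\},
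\end{equation}
with $C'$ independent of $R$. The same holds for the primed iterates.

We have $\mathcal E_R(y)\le\sum_t\tau_R(u_t)$. By \eqref{eq:UI2}, this tends to 0 in probability as $n\to\infty$ and then $R\to\infty$. Hence so does the left side of \eqref{eq:clip}, and so does $\mathcal E_R(y^R)$. By the bounded case, the same is true of $\mathcal E_R(y'^R)$. The primed version of \eqref{eq:clip} and the triangle inequality for $\dist$ finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:several}]
Theorem \ref{thm:univ} holds for every sequence of algorithms. Its conclusion is therefore uniform over algorithms with a given number of steps, Lipschitz constant and entrywise bound. Replace the matrices one at a time. When replacing $W_j$, condition on all the others, whose norms are bounded w.h.p. The steps with $j(t)=j$ then form an algorithm \eqref{eq:alg} with bounded, uniformly Lipschitz non-linearities. The whole trajectory is a uniformly Lipschitz function of the products in these steps. So each replacement changes the law of the trajectory by $o(1)$ in $\dist$.
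\end{proof}

\section{State evolution on sparse and heavy-tailed matrices}\label{app:sparse}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
By invariance, \eqref{eq:bounded} has the law of an instance of \eqref{eq:true} with $F_{2t}(x)=\psi(Wx_{2t-1})$. These maps are uniformly Lipschitz, because degrees and weights are bounded. The recursion \eqref{eq:sparseSE} is \eqref{eq:X} for the scalar system $\beta=\psi\circ\chi$. Let $\alpha=\alpha^{[I]}$ be its cavity response \eqref{eq:cavity}, indexed here by the iteration number.

As in Lemma \ref{lem:cavity}(b), the modified coordinate in Definition \ref{def:sparse} obeys a scalar recursion. Namely, $g_t(h_{<t})=a_t$, where
\begin{equation}\label{eq:grec}
a_s=\alpha_s(a_{<s},b_{<s}),\qquad b_s=\psi\big(\chi_s^\circ(a_{<s})+h_s\big),
\end{equation}
and $\alpha$ is independent of $\chi^\circ$. Similarly, $X[I]$ solves \eqref{eq:grec} with $\chi$ in place of $\chi^\circ$ and $h=0$.

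If $g_{\le t}$ is Lipschitz uniformly in $n$, then so are $\chi_{\le t}$ and $\chi^\circ_{\le t}$. By Lemma \ref{lem:cavity}(a) so is $\alpha_{\le t+1}$, and by \eqref{eq:grec} so is $g_{\le t+1}$. Thus all these functions are uniformly Lipschitz.

Now place independent copies $\alpha^v$ of $\alpha$ on the vertices of the limiting tree, and run
\begin{equation}\label{eq:tree}
a_t[v]=\alpha_t^v(a_{<t}[v],b_{<t}[v]),\qquad b_t[v]=\psi\Big(\sum_{v'\sim v}w_{vv'}a_t[v']\Big).
\end{equation}
For a non-root vertex $v$, run this recursion only on the subtree below $v$, with $h_s$ added to the argument of $\psi$ at $v$. Call the resulting value $a_t[v]=\tilde g^v_t(h_{<t})$. In the full tree, a child $k$ of $v$, joined to it by weight $w_k$, has
\[
a_t[k]=\tilde g_t^k(w_ka_{<t}[v]).
\]
The functions $\tilde g^k$ of different children are i.i.d., and they are independent of $\alpha^v$ and of the $w_k$. So $\tilde g^v$ satisfies \eqref{eq:grec}, with $\chi^\circ$ built from the $\tilde g^k$ as in \eqref{eq:chi}. By induction on $t$, the laws of $\tilde g^v_{\le t}$ and $g_{\le t}$ agree. The root has $D$ children, so its trajectory has the law of $X[I]$.

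The decoupled recursion \eqref{eq:Xp} is \eqref{eq:tree} on the graph of $W$. Pass to a subsequence along which the law of $\alpha$ converges weakly to that of some $\alpha^\infty$. The trajectory at a vertex is a bounded continuous function of the weights and the functions $\alpha^v$ in its ball of radius $T$. Since degrees are bounded, the vertex average of any bounded function of these trajectories has conditional variance $O(1/n)$ given $W$. By Assumption \ref{ass:GW}, $\emp(X')$ therefore converges in probability to the law $\mu$ of the root trajectory for $\alpha^\infty$.

By the same continuity, the law of $X[I]$ converges to $\mu$. All entries are bounded, so these limits hold in $\Wass$. Lemma \ref{lem:cavity}(d) and Theorem \ref{thm:match} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:levy}]
Keep the entries of $W$ with $1/R<|w|\le R$. They form a weighted Erd\H{o}s--R\'enyi graph, which converges locally in probability to the $\mathrm{Poisson}(c)$ Galton--Watson tree with weights $\rho_R$. Delete every edge that touches a vertex of degree above $\Delta$, and call the resulting matrix $W^R$.

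Let $p=\PP[N<\Delta]$. In the limit, the root keeps a number of edges with law $P_R$. A vertex reached along a surviving edge has $N$ children conditioned on $N<\Delta$, and it keeps each of them independently with probability $p$. The generating function $G$ of $P_R$ satisfies
\[
G'(s)=cp\,\EE\big[(1-p+ps)^N\one\{N<\Delta\}\big].
\]
So this offspring law has generating function $G'(s)/G'(1)$, as Assumption \ref{ass:GW} requires. Theorem \ref{thm:sparse} thus applies to the iterates $(u^R,y^R)$ driven by $W^R$. It remains to compare them with $(u,y)$.

Let $W^{\rm s}$ consist of the entries with $|w|\le1/R$. Let $q_R$ be the fraction of rows that contain a deleted edge or an entry with $|w|>R$. Then $\limsup_n\EE q_R\le1/R+\nu(|w|>R)$. Since $\psi$ is $1$-Lipschitz with values in $[-1,1]$,
\[
e_R^2:=\sup_{u\in[-1,1]^n}\|\psi(Wu)-\psi(W^Ru)\|_n^2\le4q_R+\frac2n\max_{u,v\in\{\pm1\}^n}v^\top W^{\rm s}u.
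\]
In case (a), the expectation of the maximum is at most $n^2\EE[|w|\one\{|w|\le1/R\}]$. In case (b), condition on the absolute values of the entries. Each of the $4^n$ variables $v^\top W^{\rm s}u$ is then sub-Gaussian with variance proxy $4\sum_{i<j}W^{\rm s}[i,j]^2$. So the expectation of the maximum is at most $3n\,(n\EE[w^2\one\{|w|\le1/R\}])^{1/2}$. In both cases,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\EE e_R^2=0.
\]

For a second cutoff $R_0$, the norm of $W^{R_0}$ is at most a constant $C(R_0)$. Hence
\[
\|y_t-y_t^R\|_n\le e_R+2e_{R_0}+C(R_0)L\,\|y_{<t}-y_{<t}^R\|_n.
\]
Take expectations and let $n\to\infty$, $R\to\infty$ and $R_0\to\infty$, in this order. Induction on $t$ gives $\lim_R\limsup_n\EE\|y-y^R\|_n=0$. The same then holds for $u-u^R$, which proves the corollary.
\end{proof}

\section{Reduction of query algorithms to local rules}\label{app:query}

\begin{proof}[Proof of Theorem \ref{thm:query}]
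Conditioning on the algorithm's own randomness, we may assume it is deterministic. Write $v_t=\Pi^\top u_t$, so that $Mv_t=\Pi^\top y_t$ and $\val_W(u_{T+1})=\val_M(v_{T+1})$. The \emph{history} of a vertex $a$ before step $t$ is
\[
h_t[a]=\big(v_s[a],(Mv_s)[a]\big)_{s<t}.
\]
For $t\le T+1$, it takes at most $(2d+2)^{t-1}\le K:=(2d+2)^T$ values. Note that $\sqrt K\le(d+1)^T$. Let $C_t(h)=\{a:h_t[a]=h\}$. Let $k_t(h)$ be the number of $i$ with $(u_s[i],y_s[i])_{s<t}=h$ and $u_t[i]=1$.

\medskip\noindent\textbf{The conditional law of a query.}
Fix possible values of $(u_{\le t},y_{<t},v_{<t})$. Since the algorithm is deterministic, they occur if and only if
\[
\Pi v_s=u_s\quad\text{and}\quad\Pi Mv_s=y_s\qquad\text{for all }s<t.
\]
Conditionally on these values, $\Pi$ is therefore uniform among the permutations that send each class $C_t(h)$ to the coordinates with history $h$. So $v_t$ selects a uniformly random subset of size $k_t(h)$ in each $C_t(h)$, independently across classes.

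We may thus generate the process as follows. At step $t$, draw fresh i.i.d.\ uniform labels $\xi_t[a]\in[0,1]$. In each class $C_t(h)$, set $v_t=1$ on the $k_t(h)$ vertices with the smallest labels. Then draw $y_t$ from its conditional law given $(u_{\le t},y_{<t},v_{\le t})$, using auxiliary randomness.

\medskip\noindent\textbf{Coupling with a local rule.}
Any table $p=(p_t(h))$ of numbers in $[0,1]$ defines a recursion
\[
\tilde v_t[a]=\one\{\xi_t[a]\le p_t(\tilde h_t[a])\},
\]
where $\tilde h_t$ is the history computed from $\tilde v_{<t}$. Its output $v^p=\tilde v_{T+1}$ is that of a local rule of radius $T$. We use the random table $\hat p_t(h)=k_t(h)/|C_t(h)|$, with $0/0=0$.

Let $N_t$ be the number of $a$ with $v_t[a]\ne\one\{\xi_t[a]\le\hat p_t(h_t[a])\}$. Given the past, a class of size $m$ with $k$ ones contributes $|\mathrm{Binomial}(m,k/m)-k|$ to $N_t$, which has mean at most $\sqrt m/2$. By Cauchy--Schwarz, $\EE N_t\le\sqrt{Kn}/2$.

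Let $S_t$ be the set of $a$ with $(h_t[a],v_t[a])\ne(\tilde h_t[a],\tilde v_t[a])$ for the table $\hat p$. If neither $a$ nor any neighbor of $a$ lies in $S_{t-1}$, then $h_t[a]=\tilde h_t[a]$. Hence $|S_t|\le(d+1)|S_{t-1}|+N_t$, with $S_0=\varnothing$, and so $\EE|S_{T+1}|\le(d+1)^T\sqrt{Kn}$. Changing one entry of $v$ changes $\val_M(v)$ by at most $2(d+1)/n$. Therefore
\begin{equation}\label{eq:couple}
\EE\big|\val_M(v_{T+1})-\val_M(v^{\hat p})\big|\le\frac{2(d+1)^{2T+1}}{\sqrt n}.
\end{equation}

\medskip\noindent\textbf{Dependence of the table on the labels.}
The table $\hat p$ has at most $2K$ entries, and each takes at most $(n+1)^2$ values. So it lies in a deterministic set $\mathcal P$ with $\log|\mathcal P|\le4K\log(n+1)$. For fixed $p$, changing all labels of one vertex changes $\val_M(v^p)$ by at most $2B/n$, where $B=(d+1)^{T+1}$. By the bounded differences inequality, $\val_M(v^p)$ is sub-Gaussian with variance proxy $B^2/n$. Thus
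\[
\EE\max_{p\in\mathcal P}\big(\val_M(v^p)-\EE\val_M(v^p)\big)\le B\sqrt{\frac{2\log|\mathcal P|}{n}}\le3(d+1)^{2T+1}\sqrt{\frac{\log(n+1)}n}.
\]
Adding \eqref{eq:couple} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:query}]
(a) Apply Theorem \ref{thm:query} conditionally on the isomorphism class of the graph. Its error term is $O_d(n^{-1/10}\sqrt{\log n})$. In the configuration model, a given ball of radius $T+1$ fails to be a tree with probability $O_d((d+1)^{2T}/n)=o(1)$. The model is simple with probability bounded away from 0, so the same holds for the uniform regular graph. At a vertex whose ball is a tree, any local rule of radius $T$ gives $\phi$ expectation at most $\loc_d(\phi)$. Hence $\limsup_nV_n(T)\le\loc_d(\phi)$.

Conversely, fix a local rule of radius $r$ on the tree. By martingale convergence we may assume, at arbitrarily small cost, that it reads only finitely many bits of each label. The algorithm draws these bits as initial colors. It then refines the coloring $r$ times, replacing each color by the pair consisting of that color and the multiset of neighboring colors. A refinement uses one query for each possible color, so the total number of queries does not depend on $n$.

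By induction on $j$, the round-$j$ colors of two adjacent tree vertices determine the labeled subtree of depth $j$ that hangs from one of them away from the other. So the final color of a vertex determines its labeled ball of radius $r$ whenever that ball is a tree. The algorithm can therefore evaluate the rule at all but $o(n)$ vertices on average. Since $T\to\infty$, this gives $\liminf_nV_n(T)\ge\loc_d(\phi)$.

(b) Use independent uniform queries. Two distinct $0/1$ rows give the same answer to one query with probability at most $1/2$. Each row has at most $n^d$ candidates, so the answers determine $W$ except with probability $n^{d+1}2^{-T}\le1/n$. Exhaustive search then finds an optimum.

(c) Take $\phi(v,y)=\one\{v=1,y=0\}$. For any local rule, the vertices with $\phi=1$ form an independent set that is a factor of i.i.d. Rahman and Vir\'ag \cite{RV} proved that such sets in the $d$-regular tree have density at most $(1+o_d(1))\frac{\log d}{d}$. Frieze and {\L}uczak \cite{FL} proved that the random $d$-regular graph w.h.p.\ has independence number $(2+o_d(1))\frac{\log d}{d}n$. The lower bound on the number of queries now follows from (a). The upper bound follows from the reconstruction in (b), where the algorithm outputs the empty set if the answers do not determine $W$.
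\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Transportation inequalities]\label{lem:transport}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\PP$ be a product of $n$ probability measures on Polish spaces, and let $\PP[E]=p>0$. There is a coupling of $\PP[\,\cdot\mid E]$ with $\PP$ in which the expected number of differing coordinates is at most $\sqrt{(n/2)\log(1/p)}$.
\item A random $n\times n$ permutation matrix with entropy $\log n!-J$ can be coupled with a uniform one so that the expected number of differing rows is at most $\sqrt{8nJ}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Marton's inequality \cite{Marton}; see also \cite[Chapter 6]{Ledoux}.

Part (b) combines \cite{Maurey} with \cite{BG}. Let $\varphi$ be $1$-Lipschitz for the number of differing rows. Reveal a uniform permutation row by row. The Doob martingale of $\varphi$ has increments at most 2, because two choices for the next row can be related by a transposition. Hence $\log\EE e^{\lambda(\varphi-\EE\varphi)}\le2n\lambda^2$. The given law has relative entropy $J$ from the uniform law, so the two means of $\varphi$ differ by at most $\inf_{\lambda>0}(J/\lambda+2n\lambda)=\sqrt{8nJ}$. Kantorovich duality gives the coupling.
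\end{proof}

\end{document}
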